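# Sparse Networks for Affinely Adjustable Two-Stage Robust Lot-Sizing: A Sharp Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a static decision rule, a robust lot-sizing problem with $n$ stores has an optimal plan that ships along at most $n-1$ lanes. In this paper, we determine how many lanes an affine decision rule needs. We assume metric transport costs, equal storage costs, non-binding capacities, and demand in an axis-parallel ellipsoid centered at the origin. We show that some network of at most $n-1+r$ lanes supports an affine rule whose cost is within the factor
$$\sqrt{1+O\big(\log(1+n/(r+1))\big)}$$
of the best affine rule on the complete network, whatever the semi-axes. The order of the logarithmic term is optimal, already for the unit ball, whenever $n+r\le n^2/2560$. In particular, the worst-case loss with $n-1$ lanes is $\Theta(\sqrt{\log n})$, and adding any fixed fraction of $n$ lanes makes it bounded. For unequal storage costs, the upper bound holds with an extra factor of two.

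## 1 Introduction

Affine decision rules, introduced by Ben-Tal et al. [1], make two-stage robust linear programs tractable. Chuong and Jeyakumar [2] derived exact conic duals for such programs under the rule $\rho y+(1-\rho)Wu$. They applied these duals to lot-sizing on a network, a standard test problem [3,4], with a ball uncertainty set, metric transport costs and equal storage costs.

The application in [2] takes $\rho=1$. The problem is then a minimum-cost flow problem, so it has an optimal plan supported on a forest. For $0<\rho<1$ this argument fails, because each lane carries a whole vector of coefficients. This raises a question: *how much of the benefit of affine adjustability survives if only a few lanes may be operated?*

Lu and Sturt [5] studied the number of nonzero coefficients in optimal linear rules for problems with box uncertainty, and Lien et al. [6] compared chain configurations with other transshipment networks. The closest quantitative result that we know concerns optimal design. Nikolov, Singh and Tantipongpipat [7] rounded A-optimal designs in dimension $n$ to $k$ points with the factor $k/(k-n+1)$, which is tight for general vectors. Such rounding applies to the effective resistances of networks [8,9]. In our setting it gives the factor $\sqrt{(n+r)/(r+1)}$ for $n-1+r$ lanes (see Lemma 3.1). For trees, probabilistic tree embeddings [10] lead to a logarithmic loss.

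This paper makes two contributions, both for metric transport costs, non-binding capacities and centered axis-parallel ellipsoids.

(i) We replace $n/(r+1)$ in the design bound by its logarithm (Theorem 3.1). With $(1+\delta)n$ lanes, the loss falls from $O(\delta^{-1/2})$ to $O(\sqrt{\log(1/\delta)})$. The bound does not depend on the semi-axes.

(ii) We prove matching lower bounds for the unit ball and equal storage costs (Theorems 4.1 and 4.2). For these costs, this determines the trade-off from $n-1$ lanes up to a constant fraction of all lanes (Corollary 4.1).

All comparisons are with the best affine rule on the complete network. Its gap to fully adjustable recourse is a separate matter, studied for budgeted sets in [11].

Several ideas come from elsewhere. The vector flows of Sect. 2 are a discrete, real-coefficient form of the Marchese–Massaccesi formulation of branched transport [12]. Merging demands at a random survivor is due to Meyerson, Munagala and Plotkin [13]. Lemma 3.3 localizes the $O(\sqrt{\log n})$ extension theorem of Johnson and Lindenstrauss [14], by a Gaussian argument in the spirit of Marcus and Pisier [15]. Theorem 4.1 exploits the known criticality of the exponent $1/2$ for planar irrigation [16], and Theorem 4.2 is an argument of Alon–Boppana type [17].

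Section 2 reformulates the problem. Section 3 constructs sparse networks, Sect. 4 proves the lower bounds, and Sect. 5 lists open problems.

## 2 Adjustable Lot-Sizing as a Vector Flow Problem

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_n$ are the unit vectors of $\mathbb R^n$, and $\mathbf 1:=\sum_i e_i$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The stores form the set $V:=\{1,\dots,n\}$, $n\ge2$. A *lane* is an unordered pair of distinct stores, and $\mathcal K$ is the set of all lanes. The demand lies in
$$E:=\Big\{u\in\mathbb R^n:\ \sum_{i}(u_i/\sigma_i)^2\le1\Big\},\qquad \sigma_i>0 .$$

For $F\subset\mathcal K$, consider the problem
$$
\begin{aligned}
\operatorname{val}(F):=\inf_{x,t,y,W}\Big\{c^\top x+t:\ &0\le x_i\le M_i,\quad y_{ij}(u)\ge0,\quad \sum_{i,j}\tau_{ij}y_{ij}(u)\le t,\\
&u_i-x_i\le\sum_j\big(y_{ji}(u)-y_{ij}(u)\big),\quad i,j\in V,\ \forall u\in E\Big\},
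\end{aligned}
$$
where $y(u):=\rho y+(1-\rho)Wu$ and $y_{ij}(\cdot)\equiv0$ unless $\{i,j\}\in F$. We impose the following standing assumption.

**(A)** The transport costs $\tau$ form a metric on $V$, $0<\rho<1$, and $c_i>0$ and $M_i\ge\|\sigma\|$ for all $i\in V$.

Take a connected graph with a root $0$ and edge lengths $\ell_a>0$. A *demand* assigns a vector $\mu_i\in\mathbb R^n$ to each vertex $i\neq0$. A *flow* assigns vectors $w_{ij}=-w_{ji}\in\mathbb R^n$ to the edges. It *serves* $\mu$ if $\sum_jw_{ji}=\mu_i$ for all $i\ne0$, and its *cost* is $\sum_a\ell_a\|w_a\|$. By duality of finite-dimensional norms, the least cost of serving $\mu$ equals
$$
\max\Big\{\sum_{i\neq0}\mu_i^\top v_i:\ v_0=0,\ \ \|v_i-v_j\|\le\ell_{ij}\ \text{ for every edge }\{i,j\}\Big\}.\tag{1}
$$

On $X:=V\cup\{0\}$, give each lane the length $\tau_{ij}$ and add *storage edges* $\{0,i\}$ of length $c_i$. We write $p_i:=w_{0i}$. Let $N(F)$ be the least cost of serving $\mu_i:=\sigma_ie_i$ using $F$ and the storage edges, and put $N:=N(\mathcal K)$.

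**Proposition 2.1 (Flow reformulation)** *Under (A), we have $\frac12N(F)\le\operatorname{val}(F)\le N(F)$. If all $c_i$ are equal, then $\operatorname{val}(F)=N(F)$.*

**Proof** Write $u_i=\mu_i^\top\xi$ with $\|\xi\|\le1$. Since $0<\rho<1$, the admissible rules are all affine functions of $\xi$.

Take an optimal flow. Its $k$th coordinate sends $\sigma_k$ units from $0$ to $k$. Cancelling directed cycles does not raise the cost, so we may assume that this coordinate has absolute value at most $\sigma_k$ on every edge. Then $\|p_i\|\le\|\sigma\|\le M_i$. Set
$$x_i:=\|p_i\|,\qquad y_{ij}:=\tfrac12\big(\|w_{ij}\|+w_{ij}^\top\xi\big)\quad\text{for }\{i,j\}\in F .$$
The demand constraint becomes $p_i^\top\xi\le x_i$, and the transport cost is the constant $\sum_{a\in F}\tau_a\|w_a\|$. Hence $\operatorname{val}(F)\le N(F)$.

Conversely, let $x$, $t$ and $y_{ij}=y^0_{ij}+W_{ij}^\top\xi$ be feasible. Put $w_{ij}:=W_{ij}-W_{ji}$ and $p_i:=\mu_i-\sum_{j\in V}w_{ji}$. Nonnegativity gives $y^0_{ij}\ge\|W_{ij}\|$, and so
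$$\sum_{a\in F}\tau_a\|w_a\|\le\sum_{i,j}\tau_{ij}y^0_{ij}\le t,\qquad \|p_i\|\le x_i+\sum_j(y^0_{ji}-y^0_{ij}).$$
If the $c_i$ are equal, summing the last inequality over $i$ gives $N(F)\le c^\top x+t$.

In general, let $\delta_i\le c_i$ be the distance from $0$ to $i$ through $F$ and the storage edges. Since $|\delta_i-\delta_j|\le\tau_{ij}$ on $F$, we get $\sum_i\delta_i\|p_i\|\le c^\top x+t$. Routing each $p_i$ along a shortest path yields $N(F)\le c^\top x+2t$. □

**Example 2.1** The data in [2, Sect. 4] are $\sigma=\mathbf 1$, $c_i=C$, $M_i=100$, $\tau_{ij}=i+j$ for $i\ne j$, and $n\le4$. The static value is $nC$. The star centered at store 1 supports an affine rule of cost $C\sqrt n+\sum_{j=2}^n(j+1)$. For $n=4$ and $C=20$, three lanes thus reduce the cost from $80$ to at most $52$.

## 3 Sparse Networks with Near-Optimal Affine Rules

**Theorem 3.1 (Sparse affine rules)** *There is an absolute constant $K$ with the following property. Under (A), for every integer $r\ge0$ there is $F\subset\mathcal K$ with $|F|\le n-1+r$ and*
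$$N(F)^2\le\Big(1+K\ln\Big(1+\frac n{r+1}\Big)\Big)N^2.\tag{2}$$
*If the storage costs are equal, the same inequality holds for $\operatorname{val}(F)$ and $\operatorname{val}(\mathcal K)$. For arbitrary storage costs, it holds for these values after the right side is multiplied by $4$.*

The proof pools the demands at a few hubs and then sparsifies a flow serving the hubs. It uses three lemmas. The first is the bound of [7], which we prove in the form required.

**Lemma 3.1** *Suppose that a demand on a connected graph with $m$ non-root vertices can be served at cost $\gamma$. For every integer $k\ge m$, it can be served at cost at most $\gamma\sqrt{k/(k-m+1)}$ on a connected spanning subgraph with at most $k$ edges.*

**Proof** Let $b_a\in\mathbb R^m$ be the signed incidence vectors with the root coordinate deleted, and put $\beta_a:=b_a/\ell_a$. Let $H$ be the matrix with rows $\mu_i^\top$. The given flow satisfies $\sum_a\beta_a(\ell_aw_a)^\top=H$.

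Choose $t_a>\|w_a\|$ and set
$$\gamma':=\sum_a\ell_at_a,\qquad\pi_a:=\ell_at_a/\gamma',\qquad\Lambda:=\sum_a\pi_a\beta_a\beta_a^\top\succ0 .$$
The formula for the least-norm solution of a linear system gives
$$\operatorname{tr}(H^\top\Lambda^{-1}H)\le\sum_a\ell_a^2\|w_a\|^2/\pi_a\le\gamma'^2 .$$

Draw $a_1,\dots,a_k$ independently from $\pi$, and let $S:=\sum_s\beta_{a_s}\beta_{a_s}^\top$. The Cauchy–Binet formula, applied to $S$ and its minors, gives
$$\mathbb E\det S=\frac{k!}{(k-m)!}\det\Lambda,\qquad \mathbb E\operatorname{adj}S=\frac{k!}{(k-m+1)!}\operatorname{adj}\Lambda .$$
Since $\operatorname{adj}S\succeq0$ also for singular $S$, some sample has $S\succ0$ and
$$\operatorname{tr}(H^\top S^{-1}H)\le\gamma'^2/(k-m+1).$$
Its edges form a connected spanning subgraph. Placing $H^\top S^{-1}\beta_{a_s}/\ell_{a_s}$ on $a_s$ for each $s$ serves the demand. By the Cauchy–Schwarz inequality, the cost is at most $\gamma'\sqrt{k/(k-m+1)}$. As there are finitely many subgraphs, we may let $\gamma'\downarrow\gamma$. □

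Let $d$ be the shortest-path metric of the lanes and storage edges on $X$. By the triangle inequality, any two points are joined by a shortest path with at most two lanes, and with at most one lane if one of the points is $0$. For $0\in Y\subset X$, let $N_Y(\mu')$ be the least cost of serving a demand $\mu'$, supported in $Y$, on the complete graph on $Y$ with lengths $d$. Note that $N_X(\mu)\le N$.

**Lemma 3.2 (Pooling)** *Let $B\ge2$ and $J:=\lceil\log_{4/3}B\rceil$. There are a random demand $\mu'$, supported on at most $n/B$ stores, and a random flow serving $\mu-\mu'$ on at most $n-1$ lanes and the storage edges, such that*
$$\mathbb E[\text{cost of the flow}]\le(1+114\sqrt J)N,\qquad \mathbb E\,N_X(\mu')\le N .$$

**Proof** Fix an optimal flow $w$ for $N_X(\mu)$. Write its $i$th coordinate as $\sigma_iq^i$, where $q^i$ is a scalar unit flow from $0$ to $i$. Thus
$$\|w_a\|^2=\sum_i\sigma_i^2(q^i_a)^2 .$$
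To *move* a demand vector $z$ from $i$ to $j$ means to send $z$ from $j$ to $i$ along a shortest path. This costs $d(i,j)\|z\|$. A demand moved to $0$ disappears.

First serve one store of least storage cost through its own storage edge. This costs at most $\|\sigma\|\min_ic_i\le N$, because $\sum_ip_i=\sigma$ for every flow serving $\mu$. The other $n-1$ stores are the initial *hubs*. At all times, each hub $i$ holds the sum of the original demands of a group of stores, and the groups are disjoint. The *weight* $Z(i)$ is the squared norm of this sum, and $Z(i):=0$ for a non-hub. We perform the following round $J$ times, or until no hub remains.

**(Constructing disjoint moats)** Order the hubs by weight, breaking ties arbitrarily, and regard $0$ as heavier than all of them. Let $P(i)$ be a nearest heavier point to the hub $i$. Put $r_i:=d(i,P(i))$ and $b_i:=r_i/10$. View each edge $a$ of the complete graph on $X$ as a segment of length $d_a$. In the resulting metric graph, let $\mathbb B_i$ be the closed ball of radius $b_i$ about $i$.

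Process the hubs from lightest to heaviest, maintaining a family of disjoint clusters. The *children* of $i$ are the current clusters that meet $\mathbb B_i$. They are replaced by their union with $\mathbb B_i$, denoted by $C_i$.

By induction, $C_i$ lies within distance $2b_i$ of $i$, and each child of $i$ has diameter at most $b_i/2$. Indeed, if $C_k$ is a child of $i$, then
$$10b_k=r_k\le d(k,i)\le b_i+2b_k,$$
so that $\operatorname{diam}C_k\le4b_k\le b_i/2$.

Call a hub *eligible* if it has at most one child. In a rooted forest, more than half of the nodes have at most one child. Hence more than half of the hubs are eligible.

Let $D_i$ be $\mathbb B_i$ minus the balls of all lighter hubs. These sets are pairwise disjoint. For eligible $i$, the radii $s\in\,]0,b_i[$ whose sphere about $i$ lies in $D_i$ have measure at least $b_i/2$. Each such sphere separates $i$ from $0$, so $q^i$ sends one unit across it. Since $d(i,\cdot)$ is 1-Lipschitz along each edge, integration over $s$ gives
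$$r_i/20\le\sum_a\operatorname{length}(a\cap D_i)\,|q_a^i| .$$
By disjointness, every nonempty set $\mathcal L$ of eligible hubs satisfies
$$\sum_{i\in\mathcal L}\sqrt{Z(i)}\,r_i\le20\sum_ad_a\max_{i\in\mathcal L}\sqrt{Z(i)}\,|q^i_a|.\tag{3}$$

**(Merging at random survivors)** The map $P$ defines a tree rooted at $0$. Let $\mathcal L$ consist of the eligible hubs of even depth or those of odd depth, whichever are more numerous. Then $\mathcal L$ contains more than a quarter of the hubs. The pairs $\{i,P(i)\}$, $i\in\mathcal L$, form disjoint stars.

In each star, move the demands of the leaves to the center. If the center is not $0$, choose a survivor among all hubs of the star, with probability proportional to weight, and move the total demand to it. The other hubs of the star cease to be hubs.

Suppose that such a star has total weight $Z_*$. The last move has expected cost
$$\sum_{\text{leaves }i}\frac{Z(i)}{Z_*}\sqrt{Z_*}\,r_i\le\sum_{\text{leaves }i}\sqrt{Z(i)}\,r_i .$$
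So the conditional expected cost of the round is at most twice the left side of (3).

If $P(i)\ne0$, a shortest path from $i$ to $P(i)$ avoids $0$, since otherwise $0$ would be nearer. It can therefore be taken to be a single lane. Thus each round uses at most one lane per eliminated hub, and at most $n-1$ lanes are used in total. After $J$ rounds at most $n/B$ hubs remain. Their demands form $\mu'$.

**(Summing over the rounds)** Let $Z_j(i)$ be the weight after $j$ rounds, and let $\mathcal L_j$ be the set used in the next round. For each $i$, the sequence $Z_j(i)$ is a nonnegative supermartingale with $Z_0(i)\le\sigma_i^2$. It never decreases except by dropping permanently to $0$. If $i\in\mathcal L_j$, then it next drops to $0$ or at least doubles, because $P(i)$ is heavier.

Suppose that there are $k$ indices $j$ with $i\in\mathcal L_j$ and $Z_j(i)>\lambda$. Then $\sup_jZ_j(i)>2^{k-1}\lambda$. By the maximal inequality, this has probability at most $2^{1-k}\sigma_i^2/\lambda$. The expected number of such indices is therefore at most $2\sigma_i^2/\lambda$.

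Fix an edge $a$, and let $G_j:=\max_{i\in\mathcal L_j}\sqrt{Z_j(i)}\,|q_a^i|$, with $G_j:=0$ if no hub remains. Taking $\lambda=s^2/(q_a^i)^2$ and summing over those $i$ with $q_a^i\ne0$, we obtain
$$\mathbb E\,\#\{j<J:G_j>s\}\le\min\{J,\,2\|w_a\|^2/s^2\}.$$
Integration over $s>0$ gives $\mathbb E\sum_jG_j\le2\sqrt{2J}\,\|w_a\|$. By (3), the rounds have total expected cost at most $80\sqrt{2J}\,N\le114\sqrt J\,N$.

Finally, the flow $w'_a:=\sum_iq_a^i\mu'_i$ serves $\mu'$. The vectors $\mu'_i$ are orthogonal, so
$$\mathbb E\|w'_a\|^2=\sum_i(q_a^i)^2\,\mathbb EZ_J(i)\le\|w_a\|^2 .$$
Jensen's inequality now gives $\mathbb E\,N_X(\mu')\le N$. □

The flow $w'$ may pass through all $n$ stores, so applying Lemma 3.1 to it would still cost order $n$ additional lanes. The next lemma allows us to bypass most stores.

**Lemma 3.3 (Local extension)** *Let $0\in Y\subset X$ and $D(i):=d(i,Y)$. Suppose that, for each $i\in X$, the open ball of radius $D(i)/2$ about $i$ contains at most $B$ points, where $B\ge2$. Then every demand $\mu'$ supported in $Y$ satisfies*
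$$N_Y(\mu')\le170\sqrt{\ln(2B)}\;N_X(\mu').$$

**Proof** By (1), it suffices to extend each 1-Lipschitz map $v:Y\to\mathbb R^n$ to $X$ with Lipschitz constant $85\kappa$, where $\kappa:=2\sqrt{\ln(2B)}$.

Let $\pi(i)\in Y$ be a nearest point to $i$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. Define
$$f(i):=g^\top v(\pi(i)),\qquad m_i(s):=\max\{f(z):d(z,i)\le sD(i)\},\qquad\tilde f(i):=4\int_0^{1/4}m_i(s)\,ds .$$
Let $\omega(i)$ be the maximum of $|f(z)-f(i)|$ over $d(z,i)<D(i)/2$, with $\omega(i):=0$ on $Y$. For these $z$, we have $d(\pi(z),\pi(i))\le3D(i)$. The maximum absolute value of $B$ centered Gaussian variables of variance at most one has $L^2$-norm at most $\kappa$. Hence
$$\|\omega(i)\|_{L^2}\le3\kappa D(i),\qquad f(i)\le m_i(s)\le f(i)+\omega(i)\quad(0\le s<1/2).$$
Take $i\neq j$ and put $\delta:=d(i,j)$.

*Case 1* ($\min\{D(i),D(j)\}\le10\delta$): Here $D(i)+D(j)\le21\delta$ and $d(\pi(i),\pi(j))\le22\delta$. Therefore
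$$\|\tilde f(i)-\tilde f(j)\|_{L^2}\le63\kappa\delta+22\delta\le85\kappa\delta .$$

*Case 2* ($\min\{D(i),D(j)\}>10\delta$): Put $\varepsilon:=2\delta/D(j)<1/5$. For $s\le1/4$, the inequality $d(z,i)\le sD(i)$ implies $d(z,j)\le(s+\varepsilon)D(j)$. Thus $m_i(s)\le m_j(s+\varepsilon)$, and
$$\tilde f(i)-\tilde f(j)\le4\int_0^\varepsilon\big(m_j(s+\tfrac14)-m_j(s)\big)\,ds\le8\delta\,\frac{\omega(j)}{D(j)} .$$
Together with the symmetric estimate, this gives $\|\tilde f(i)-\tilde f(j)\|_{L^2}\le48\kappa\delta$.

The map $\tilde v(i):=\mathbb E[\tilde f(i)g]$ agrees with $v$ on $Y$. By Bessel's inequality, it is $85\kappa$-Lipschitz. □

*Proof of Theorem* 3.1 By Proposition 2.1, it suffices to prove (2).

**(The case $r+1>n$)** Apply Lemma 3.1 to the graph of all lanes and storage edges, with $m=n$ and $k=n+r$. The resulting subgraph contains a storage edge, so it has at most $n-1+r$ lanes. Moreover,
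$$N(F)^2\le\Big(1+\frac{n-1}{r+1}\Big)N^2.\tag{4}$$
This implies (2), since $x\le2\ln(1+x)$ on $[0,1]$.

**(The case $r+1\le n$)** Apply Lemma 3.2 with $B:=\lfloor12n/(r+1)\rfloor+1$. If $B>n$, then $\mu'=0$ and no further lanes are needed.

Otherwise, let $R(i)$ be the least radius for which the closed ball about $i$ contains at least $B$ points of $X$. Scan $X$ by increasing $R(i)$, and select a point whenever its ball is disjoint from the balls of the points already selected. At most $(n+1)/B$ points are selected, and each $i$ lies within $2R(i)$ of one of them.

Let $Y$ consist of the selected points, the support of $\mu'$, and $0$. Then $m:=|Y|-1\le3n/B$. Since $d(i,Y)/2\le R(i)$, Lemma 3.3 applies. By Lemma 3.1 with $k=2m$, we can serve $\mu'$ on at most $2m$ edges of the complete graph on $Y$, at cost at most
$$\sqrt2\cdot170\sqrt{\ln(2B)}\,N_X(\mu').$$
Replacing these edges by shortest paths uses at most $4m\le12n/B<r+1$ lanes.

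Adding the pooling flow, we serve $\mu$ on at most $n-1+r$ lanes, at expected cost $O(\sqrt{\ln B})N$. Some outcome costs no more than this expectation. As $\ln B=O(\ln(1+n/(r+1)))$ in the present case, (2) follows. □

**Remark 3.1** Lemma 3.1 applies to arbitrary demand vectors $\mu_i$. Consequently, for equal storage costs and no capacities, the bound (4) holds for every centered ellipsoid. It is Lemma 3.2 that needs an axis-parallel one.

## 4 Matching Lower Bounds

In this section, $E$ is the unit ball, $M_i\ge\sqrt n$, and the storage costs are equal. Thus $\mu_i=e_i$ and $\operatorname{val}(F)=N(F)$.

**Theorem 4.1 (Planar instances)** *Let $h\ge9$ be an integer with $9\cdot16^h(r+1)\le n$. There is an instance with $n$ stores in the Euclidean plane for which $N=O(n\sqrt h)$, while every $F$ with $|F|\le n-1+r$ satisfies*
$$N(F)\ge(h-8)n/1152 .$$

**Proof** Put $m:=2^h$ and $L:=3m^2$, so that $L^2(r+1)\le n$. Place $\lfloor n/L^2\rfloor$ translates of the grid $\{1,\dots,L\}^2$ far apart. They contain at least $n/2$ stores. Place the remaining stores in a distant set of diameter at most one. Let $c_i:=L$ for all $i$.

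**(Bounding $N$)** The Laplacian $\Lambda$ of one grid has the eigenvalues
$$4\sin^2\frac{\pi j}{2L}+4\sin^2\frac{\pi k}{2L}\ge\frac{4(j^2+k^2)}{L^2},\qquad0\le j,k<L .$$
So its pseudoinverse satisfies $\operatorname{tr}\Lambda^+=O(L^2\ln L)$. The sum of the effective resistances from a vertex $z$ to all vertices has mean $2\operatorname{tr}\Lambda^+$ over $z$. Choose $z$ for which this sum is at most the mean.

Serve the grid through the storage edge of $z$, using the unit electrical flow from $z$ to $i$ as the $i$th coordinate. Storage costs $L^2$. By the Cauchy–Schwarz inequality over the fewer than $2L^2$ grid edges, transport costs $O(L^2\sqrt{\ln L})$. A star serves the remaining stores at cost at most $2L^2$. Hence $N=O(n\sqrt h)$.

**(Removing cycles and storage edges)** Let $|F|\le n-1+r$, and take an optimal flow for $N(F)$. We may assume that $N(F)\le nh$.

Each connected component of $(V,F)$ incurs storage cost at least $L$. So there are $k\le nh/L\le n/(3m)$ components. Fix a rooted spanning forest $F_0$ of $(V,F)$. Then $|F\setminus F_0|\le r-1+k\le n/m$.

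Mark the roots, the endpoints of the lanes in $F\setminus F_0$, and the stores whose depth lies in a least populated residue class modulo $m$. At most $4n/m$ stores are marked. Let $T$ be their closure under lowest common ancestors within each tree. It has the following properties:

- $|T|\le8n/m$.
- Every store has an ancestor in $T$, possibly itself, within $m$ steps.
- Each component of $F_0-T$ is joined to the remaining stores by at most two lanes of $F$, both ending in $T$.

For the last property, one lane leads upwards, and two lanes leading downwards would put a lowest common ancestor inside the component.

Put $\tau'_a:=\min\{\tau_a,m\}$. Replace each storage flow $p_i$ by the same vector sent to $i$ from its nearest ancestor in $T$. Under $\tau'$, this costs at most $m^2\|p_i\|\le L\|p_i\|$. We obtain a flow $\tilde w$ on $F$ with net inflow $e_i$ at each $i\notin T$ and
$$\sum_a\tau'_a\|\tilde w_a\|\le N(F).$$

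Let $i\notin T$. On the component of $i$ and its boundary lanes, the $i$th coordinate of $\tilde w$ is an affine combination of at most two path flows from $T$ to $i$. Choose a path whose coefficient is at least $1/2$. On each lane of this path, the coordinate has absolute value at least $1/2$. If $\nu_a$ is the number of chosen paths through $a$, then $\|\tilde w_a\|\ge\frac12\sqrt{\nu_a}$. Therefore
$$\sum_a\tau'_a\sqrt{\nu_a}\le2N(F).\tag{5}$$

**(Counting scales)** Let $s$ be a power of two with $288s^2\le m$. There are at least $(h-8)/2$ such values, including $s=1$. Partition the grids into $3s\times3s$ blocks. There are at least $n/(18s^2)$ blocks, and so at least $n/(36s^2)$ of them avoid $T$.

For such a block $Q$, let $Q^\circ$ be its central $s\times s$ square, and put
$$\varphi_Q(i):=\max\{0,\,s-\operatorname{dist}(i,Q^\circ)\}.$$
This function vanishes on the stores outside $Q$. It increases by $s$ along each of the $s^2$ chosen paths that end in $Q^\circ$. Hence
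$$s^3\le\sum_{a=\{i,j\}\in F}|\varphi_Q(i)-\varphi_Q(j)|\min\{\nu_a,s^2\}.$$
Each lane meets at most two blocks, so $\sum_Q|\varphi_Q(i)-\varphi_Q(j)|\le2\tau'_{ij}$. Summing over $Q$ gives
$$n/72\le\sum_a\tau'_a\min\{\nu_a/s,\,s\}.$$
The sum of $\min\{\nu/s,s\}$ over all powers of two $s$ is at most $4\sqrt\nu$. Summing over $s$ and using (5), we conclude that $(h-8)n/144\le8N(F)$. □

**Theorem 4.2 (Equidistant instances)** *Let $r\ge0$ and $n+r\le n^2/2560$. Suppose that $c_i=\tau_{ij}=\sqrt2$ for all $i\ne j$. Then every $F$ with $|F|\le n-1+r$ satisfies*
$$N(F)\ge\Big(1+\frac n{1280(n+r)}\Big)N .$$

**Proof** **(A flow on the complete network)** The flow
$$w_{ji}:=\frac{e_i-e_j}{n+\sqrt n},\qquad p_i:=\frac{\sqrt n\,e_i+\mathbf 1}{n+\sqrt n}$$
serves $\mu$. Since $\sqrt{4n+4\sqrt n}\le2\sqrt n+1$, its cost gives
$$N\le\frac{n(n-1)+n(2\sqrt n+1)}{n+\sqrt n}\le n+\sqrt n .$$

**(A dual solution for $F$)** Put $\eta:=n/(40(n+r))$. By hypothesis, $\eta n\ge64$ and $n\ge2560$. Call a store *low* if its degree in $F$ is at most $1/(2\eta)$, and *high* otherwise. At most $n/10$ stores are high. Define
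$$z_i:=\Big(1+\frac\eta2\Big)e_i+\eta\sum_{j\text{ low},\ \{i,j\}\in F}e_j\quad(i\text{ low}),\qquad z_i:=(1-2\eta)e_i\quad(i\text{ high}).$$
Then $\|z_i\|^2\le1+2\eta$ for low $i$, and $\|z_i\|^2\le1-2\eta$ for high $i$. Also $\mathbf 1^\top z_i\le2$ for all $i$.

For a lane of $F$ between two low stores,
$$\|z_i-z_j\|^2\le2(1-\eta/2)^2+\eta\le2 .$$
For any other lane, $z_i$ and $z_j$ are orthogonal, and again $\|z_i-z_j\|^2\le2$.

Let $s:=1-2\eta-4/\sqrt n\in[0,1]$ and $v_i:=z_i+s\mathbf 1/\sqrt n$. Then
$$\|v_i\|^2\le1+2\eta+4/\sqrt n+s=2,$$
so $v$ is feasible in (1). It follows that
$$N(F)\ge\sum_ie_i^\top v_i\ge n+\frac{\eta n}4+\sqrt n-2\eta\sqrt n-4\ge n+\sqrt n+\frac{\eta n}{16}\ge\Big(1+\frac\eta{32}\Big)N .$$
This is the asserted bound. □

Let $\Gamma(n,r)$ be the supremum of
$$\min_{|F|\le n-1+r}\operatorname{val}(F)/\operatorname{val}(\mathcal K)$$
over all instances with $n$ stores and equal storage costs that satisfy (A).

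**Corollary 4.1 (Sharp trade-off)** *For integers $r\ge0$ with $n+r\le n^2/2560$, we have*
$$\Gamma(n,r)^2=1+\Theta\Big(\ln\Big(1+\frac n{r+1}\Big)\Big).$$
*The same holds if the supremum is restricted to the unit ball. In particular, for $n\ge5120$:*

(a) *$\Gamma(n,0)=\Theta(\sqrt{\ln n})$;*

(b) *$\Gamma(n,\lfloor\delta n\rfloor)=\Theta(\sqrt{\ln(1/\delta)})$ for $1/n\le\delta\le1/2$;*

(c) *for $2/n\le\varepsilon\le1/2560$, the least number of lanes that guarantees the factor $1+\varepsilon$ is $\Theta(n/\varepsilon)$.*

**Proof** The upper bound is Theorem 3.1. Put $x:=n/(r+1)$. If $x$ exceeds a sufficiently large absolute constant $x_0$, apply Theorem 4.1 with the largest admissible $h$. It shows that $\Gamma^2\ge2$ and that $\Gamma^2$ is at least a constant multiple of $\ln(1+x)$. If $x\le x_0$, then Theorem 4.2 gives
$$\Gamma^2-1\ge\frac{x}{640(1+x)}\ge\frac{\ln(1+x)}{640(1+x_0)} .$$
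Parts (a) and (b) are special cases. Part (c) follows from (4) and Theorem 4.2. □

## 5 Conclusion and Future Work

We have determined, up to absolute constants, the worst-case cost of restricting an affine lot-sizing rule to a given number of lanes, up to a constant fraction of all lanes. The result assumes metric transport costs, equal storage costs, non-binding capacities and a centered axis-parallel ellipsoid. In this setting, $n-1$ lanes can lose an unbounded factor, whereas $1.01n$ lanes lose only a constant factor on every instance. We have made no attempt to optimize the constants.

Two extensions remain open. The first is whether Theorem 3.1 holds for correlated ellipsoids when $r$ is much smaller than $n$, since Lemma 3.2 uses the orthogonality of the demand vectors. The second is to allow binding capacities, which may prevent stock from being pooled at a few stores.
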